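# A SHARP THRESHOLD FOR APPROXIMATION BY INDEPENDENT BLOCKS UNDER LOCALLY TRANSITIVE ABSOLUTE REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_t$ be a strictly stationary sequence in $R^d$ with joint densities. Suppose that the coefficient of absolute regularity between blocks of lengths $k$ and $m$, separated by $l$ observations, is at most $h(k+m)\varphi(l)$. For every unbounded nondecreasing $h$ with $h(2n)=O(h(n))$ and every $\varphi\downarrow0$, we give a series which decides whether all such processes can be approximated by independent blocks. If it converges, the sample becomes a sequence of independent blocks of length $p$ after an expected fraction $o(1)$ of it is altered, as $p\to\infty$ and uniformly in the sample size. The process is then Bernoulli. If the series diverges, the condition is met by a pairwise independent process of zero entropy for which, with $p$ fixed, asymptotically all observations must be altered. For $h(n)=Cn^\theta$ and $\varphi(l)=l^{-\nu}$, with $\theta>0$ and $\nu>\max(1,\theta)$, the worst fraction has exact order $p^{\theta/\nu-1}$. No positive $\varphi$, however small, implies strong mixing.

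*Key words and phrases:* Absolute regularity, Bernoulli process, coupling, entropy, lower bound, recursive density estimation.

## 1. Introduction

Much of the theory of density estimation for time series rests on cutting the sample into blocks and treating the blocks as independent. This paper determines how far that step can be pushed under the dependence condition of Tran (1990).

Let $X_t$, $t\in\mathbb Z$, be strictly stationary with values in $R^d$ and marginal density $f$. Tran obtained asymptotic normality and a uniform almost sure rate for the recursive estimator

$$\hat f_n(x)=n^{-1}\sum_{j=1}^n b_j^{-d}K((x-X_j)/b_j)\tag{1.1}$$

under the following condition; see also Yoshihara (1984). We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$.

DEFINITION 1.1. Let $\beta(k,l,m)$ be the distance, in this norm, between the joint law of $(X_1,\dots,X_k)$ and $(X_{k+l+1},\dots,X_{k+l+m})$ and the product of their laws. The process is absolutely regular in the locally transitive sense, or ARLT$(h,\varphi)$, if

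$$\beta(k,l,m)\le h(k+m)\varphi(l),\qquad k,l,m\ge1.\tag{1.2}$$

The class of stationary $R^d$-valued processes which satisfy (1.2) and have joint densities of all orders is denoted by $\mathscr A$.

The following is assumed throughout.

ASSUMPTION 1. The function $h$ is positive, nondecreasing and unbounded, and $h(2n)\le\kappa h(n)$ for some $\kappa$. The function $\varphi$ is nonincreasing and tends to zero.

Tran takes $h(n)=Cn^\theta$. A bounded $h$ gives ordinary absolute regularity.

Both of Tran's theorems depend on a comparison with independent blocks (his Lemmas 2.3 and 3.2). For blocks of length $p$ and gaps of length $q\le p$, the error bound is of order $n^{1+\theta}\varphi(q)/p$. Thus for polynomial $\varphi$ the blocks must grow like a power of $n$. We measure the best possible comparison as follows.

DEFINITION 1.2. For laws $P,Q$ of sequences of length $n$, let $W(P,Q)$ be the infimum, over couplings, of the expected number of coordinates at which the sequences differ. Let $\mu_n$ be the law of $(X_1,\dots,X_n)$. Let $\pi_p^n$ be the law of the first $n$ terms of a concatenation of independent blocks with law $\mu_p$. Put

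$$\Delta(p,n)=n^{-1}W(\mu_n,\pi_p^n),\qquad \Delta(p)=\sup_n\Delta(p,n).$$

Set $n_1=1$, and let $n_{j+1}$ be the least power of two with $h(n_{j+1})\ge2h(n_j)$. Then $n_{j+1}\ge2n_j$ and $h(n_{j+1})\le2\kappa h(n_j)$. Define

$$\delta_j=\frac1{n_j}\sum_{l=1}^{n_j}\min\{1,h(n_j)\varphi(l)\},\qquad S=S(h,\varphi)=\sum_{j\ge1}\delta_j.\tag{1.3}$$

A process is called Bernoulli if its shift is isomorphic to that of an i.i.d. sequence. The entropy of a process is its Kolmogorov–Sinai entropy, in bits. If it is zero, every finite quantization of the process is determined by its own remote past.

Theorems 2.1 and 3.1 show that the following are equivalent:

(a) $S<\infty$;

(b) $\Delta(p)\to0$ for every process in $\mathscr A$;

(c) every process in $\mathscr A$ is Bernoulli;

(d) every process in $\mathscr A$ has positive entropy.

For $h(n)=Cn^\theta$, condition (a) becomes

$$\begin{aligned}
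&\textstyle\sum l^{\theta-1}\varphi(l)<\infty&&\text{if }0<\theta<1,\\
&\textstyle\sum \varphi(l)\log\{e+1/(l\varphi(l))\}<\infty&&\text{if }\theta=1,\\
&\textstyle\sum \varphi(l)^{1/\theta}<\infty&&\text{if }\theta>1,
\end{aligned}\tag{1.4}$$

where terms with $\varphi(l)=0$ are omitted. This threshold concerns the block approximation. We do not claim that it is also the threshold for the conclusions of Tran's two limit theorems.

The closest earlier results concern bounded $h$. In that case Berbee (1979) supplies the coupling, and Friedman and Ornstein (1970) give the Bernoulli property, with no condition on the rate. The link between (b) and (c) is due to Shields (1979).

Some condition is needed when $h$ is unbounded. Random walk in random scenery satisfies (1.2) with $h(n)=Cn^{1/2}$ and $\varphi(l)=l^{-1/2}$, since the two blocks are linked only when the walk visits a common site in both. Kalikow (1982) showed that this process is not Bernoulli, although its entropy is positive. Flaminio (1993) constructed $r$-wise independent processes of zero entropy. The new difficulty here is to satisfy (1.2) for every pair $(h,\varphi)$ with $S=\infty$.

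For $\theta>1$, (1.4) reads $\sum g(n)/n^2<\infty$, where $g(n)=\#\{l:n^\theta\varphi(l)\ge1\}$. This series occurs in de Bruijn and Erdős (1952), and as a threshold for the computability of topological entropy in Gangloff and Hellouin de Menibus (2019).

Section 2 gives the upper bound for $\Delta(p)$, an application to (1.1), and a matching lower bound for polynomial rates. Section 3 contains the main construction and a minimax consequence. Section 4 shows that even a very small $\varphi$ allows $X_t$ to be a function of its past.

The upper bound applies the maximal coupling of Goldstein (1979) at successive scales. Decoupling at many scales is also used by Merlevède *et al.* (2011). Hiding information in long stretches of a sequence is an idea from Ornstein and Weiss (1975), Bradley (1986) and Burton *et al.* (1996). The repeated replacement of the random source in Lemma 3.4 is in the spirit of Nisan (1992).

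## 2. Approximation by independent blocks

The distance $W$ satisfies the triangle inequality and is subadditive over products. The first lemma is a finite form of Goldstein's coupling.

LEMMA 2.1. *Let $P,Q$ be measures of equal finite mass on a product of $m$ standard Borel spaces. Let $P_i,Q_i$ be their marginals on coordinates $i,\dots,m$. There is a coupling under which, for every $i$, the $i$-th coordinates differ on a set of mass at most $\|P_i-Q_i\|$.*

PROOF. Put $P\wedge Q$ on the diagonal. The remainders $P',Q'$ have mass $\|P-Q\|$, so any coupling of them gives the assertion for $i=1$. Also $P_i'-Q_i'=P_i-Q_i$. Couple $P_2'$ and $Q_2'$ by induction on $m$, and add the first coordinates by their conditional distributions. ∎

LEMMA 2.2. *Assume (1.2). If $m$ divides $N$, then for all $n$*

$$W(\pi_N^n,\pi_m^n)\le\frac nm\Big(1+\sum_{l=1}^m\min\{1,h(N)\varphi(l)\}\Big).$$

PROOF. Order the coordinates as $X_{k+1},\dots,X_{k+m'}$, followed by $(X_1,\dots,X_k)$ as a single coordinate. Lemma 2.1 gives

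$$W(\mu_{k+m'},\mu_k\times\mu_{m'})\le1+\sum_{l=1}^{m'-1}\beta(k,l,m'-l).$$

Take a block of $\pi_N^n$, of length $n'\le N$, and split off its $m$-blocks one at a time from the right. There are $\lceil n'/m\rceil-1\le n'/m$ splits, each with $m'\le m$ and $k+m'\le N$. Sum over the splits and the blocks. ∎

THEOREM 2.1. (i) *Every process in $\mathscr A$ satisfies*

$$\Delta(p)\le\frac2p+2\kappa^2\sum_{j:\,n_{j+1}>p}\delta_j.\tag{2.1}$$

(ii) *If $S<\infty$, then $\Delta(p)\to0$ uniformly over $\mathscr A$, and every process in $\mathscr A$ is Bernoulli.*

PROOF. (i) Let $n_i\le p<n_{i+1}$ and $m_i=p$. For $j>i$, let $m_j$ be the number of the form $2^ap$ in $[n_j,2n_j)$. Then $m_j$ properly divides $m_{j+1}$, $m_j\ge n_j$, and $h(m_{j+1})\le2\kappa^2h(n_j)$. The averages of a nonincreasing sequence are nonincreasing, so Lemma 2.2 gives

$$n^{-1}W(\pi^n_{m_{j+1}},\pi^n_{m_j})\le m_j^{-1}+2\kappa^2\delta_j.$$

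Sum over $j\ge i$, noting that $\pi^n_{m_j}=\mu_n$ once $m_j\ge n$.

(ii) The first assertion follows from (i). For the second we use two known results.

- A finite-valued ergodic process with $\lim_p\limsup_n\Delta(p,n)=0$ is a factor of an i.i.d. process (Shields (1979); Shields (1996), Section IV.1).
- Factors of Bernoulli shifts are Bernoulli, as is any system generated by an increasing sequence of Bernoulli factors (Ornstein (1974)).

By (1.2), $X_t$ is mixing and hence ergodic. Quantizing $X_t$ does not increase $\Delta(p)$. Apply the two results to an increasing sequence of finite partitions which generates the Borel sets of $R^d$. ∎

The bound (2.1) does not involve $n$. It can therefore be applied to (1.1) with no relation between $b_n$ and $\varphi$.

COROLLARY 2.1. *Let $S<\infty$, $K\in L_1$, $\int K=1$, $b_n\to0$ and $nb_n^d\to\infty$. Then $\int|\hat f_n-f|\to0$ a.s. for every process in $\mathscr A$.*

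PROOF. Fix $p$. Let $X^*$ be a two-sided sequence of independent blocks with law $\mu_p$, with estimator $\hat f_n^*$ and error $J_n^*=\int|\hat f_n^*-f|$.

The bias tends to zero in $L_1$ because $b_n\to0$. To bound $E\int|\hat f_n^*-E\hat f_n^*|$ we may assume, by approximation in $L_1$, that $K$ is bounded with compact support. The integral outside a large ball is then uniformly small. Inside the ball use the Cauchy–Schwarz inequality and

$$\int\operatorname{var}\hat f_n^*\le pn^{-2}\|K\|_2^2\sum_{j\le n}b_j^{-d}\to0.$$

Thus $EJ_n^*\to0$. Changing one block changes $J_n^*$ by at most $2p\|K\|_1/n$, so $J_n^*\to0$ a.s. by the bounded differences inequality.

Now take a coupling of $\mu_{ap}$ and $\pi_p^{ap}$ of cost at most $ap\Delta(p)+1$. Extend it to the two-sided sequences and average its shifts by $0,p,\dots,(a-1)p$. The marginals are fixed, so there is a weak limit point as $a\to\infty$. It is invariant under the shift by $p$. Since $\{X_t\ne X_t^*\}$ is open, it satisfies $\sum_{t=1}^pP(X_t\ne X_t^*)\le p\Delta(p)$. The ergodic theorem gives

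$$E\limsup_n\int|\hat f_n-\hat f_n^*|\le2\|K\|_1\Delta(p).$$

Let $p\to\infty$. ∎

THEOREM 2.2. *Let $h(n)=Cn^\theta$ and $\varphi(l)=l^{-\nu}$, with $\theta>0$ and $\nu>\max(1,\theta)$. There are $c_1,c_2>0$ such that, for all large $p$,*

$$c_1p^{\theta/\nu-1}\le\sup_{\mathscr A}\Delta(p)\le c_2p^{\theta/\nu-1}.$$

PROOF. Here $n_j$ is geometric and $\delta_j=O(n_j^{\theta/\nu-1})$, so (2.1) gives the upper bound.

For the lower bound put $g=\lfloor(Cp^\theta)^{1/\nu}/2\rfloor$. Then $1\le g\le p$ for large $p$. Select integers independently with probability $1/p$. Call $B=(u,v]$ a cell if $u,v$ are consecutive selected integers and $2p\le v-u\le4p$. A given site lies in a cell with probability

$$\sum_{L=2p}^{4p}Lp^{-2}(1-1/p)^{L-1}\ge1/64.$$

Let $q>4p$ be prime. Independently on each cell $B$, let $Y$ list the values at $1,\dots,|B|$ of a uniform random polynomial over $\mathbb F_q$ of degree less than $|B|-g$. This is a Reed–Solomon codeword, and any $|B|-g$ of its entries are i.i.d. uniform. Outside the cells let $Y_t$ be i.i.d. uniform.

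Give $X_t$ the first coordinate $(Y_t+U_t)/q$, where $U_t$ and the other coordinates are independent and uniform on $[0,1]$. This process is stationary and has joint densities. Any $p$ observations are independent.

We check (1.2). If $k+m\le p$, then $\beta(k,l,m)=0$. If $k+m>p$ and $l<2g$, the right side of (1.2) is at least one.

If $l\ge2g$, put $t_0=k+\lceil l/2\rceil$. A cell containing $t_0$ and meeting either block has at least $g$ sites in the gap. Replacing its contents by i.i.d. values therefore leaves the joint law of the two blocks unchanged. The cells to the left and to the right of $t_0$ are determined by the selections at sites $<t_0$ and $\ge t_0$, respectively. Hence $\beta(k,l,m)=0$.

Under $\pi_p^n$ the corresponding symbols $Y_t^*$ are i.i.d. uniform. Call $t$ exceptional if it lies in a subinterval of $[1,n]$, of length between $2p$ and $4p$, on which $Y^*$ differs from some codeword in fewer than $g$ places. Counting words shows that this has probability at most $16p^22^{4p}/q$. Choose $q$ to make this less than $1/128$.

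Under any coupling, a cell inside $[1,n]$ which contains a nonexceptional site contains at least $g$ disagreements. Letting $n\to\infty$ gives $\Delta(p)\ge g/(512p)$. ∎

*Example* 2.1. We verify (1.4). Let $h(n)=Cn^\theta$. If $l^\theta\varphi(l)>1$ infinitely often, monotonicity shows that both $S$ and the series in (1.4) diverge. Otherwise write

$$S=\sum_l\ \sum_{j:\,n_j\ge l}n_j^{-1}\min\{1,Cn_j^\theta\varphi(l)\},$$

and split the inner sum at $n_j=\varphi(l)^{-1/\theta}$. For large $l$ it lies between constant multiples of the $l$-th term in (1.4).

In particular, for $\varphi(l)=l^{-\theta}(\log(l+2))^{-c}$ with $c\ge0$, the series converges exactly when $c>\max(1,\theta)$.

## 3. Processes of zero entropy

Fix an integer $r\ge2$. A set of integers is *simple* if it is a union of at most $r$ intervals. A binary process is *$w$-uniform* if its values on every simple set of at most $w$ points are independent fair bits.

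A *finite coding* of radius $R$ is a process $F(\omega_{t-R},\dots,\omega_{t+R})$, where the $\omega_t$ are i.i.d. uniform on $\{0,1\}^b$ for some $b$. We write $H$ for Shannon entropy and $H_2$ for the binary entropy function.

LEMMA 3.1. *If $S(h,\varphi)=\infty$, then $\varphi>0$, and $S(h,c\varphi(A\,\cdot))=\infty$ for every $c>0$ and integer $A\ge1$.*

PROOF. The first assertion follows from $\sum1/n_j<\infty$. For the second, note also that $\min(1,cx)\ge\min(1,c)\min(1,x)$, and that

$$\sum_{l\le n}u(l)\le A+A\sum_{l\le n}u(Al)$$

for nonincreasing $u$ with values in $[0,1]$. ∎

LEMMA 3.2. *Let $S(h,\varphi)=\infty$ and $0<\varepsilon<1$. There are probability distributions $a_j$ on the nonnegative integers, with dyadic rational masses, such that:*

(i) *every positive $s$ in the support of $a_j$ is a power of two in $[n_j^{1/2},\varepsilon n_j/2]$;*

(ii) *$\sum_{s\ge x}a_j(s)\le h(n_j)\varphi(x)$ for all integers $x\ge1$;*

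(iii) *$\sum_j\sum_s s\,a_j(s)/n_j=\infty$;*

(iv) *if $s>0$ and $a_j(s)>0$, then $\sum_{i<j}a_i(s)/n_i\le\varepsilon^3/(2n_j)$.*

PROOF. Let $G_j\in\{0,\dots,n_j\}$ satisfy $P(G_j\ge x)=\min\{1,h(n_j)\varphi(x)\}$ for $1\le x\le n_j$. Then $EG_j=n_j\delta_j$.

Round $\varepsilon G_j/2$ down to a power of two, and replace it by zero if it is less than $n_j^{1/2}$. The result lies between $\varepsilon G_j/4-n_j^{1/2}$ and $G_j$. Its law satisfies (i)–(iii), since $\sum n_j^{-1/2}<\infty$. These properties persist if each nonzero mass at a positive $s$ is rounded down to a power of $1/2$ and the excess is moved to zero.

For each $s>0$, let $j^*$ be the first index, if any, at which the inequality in (iv) fails. Move the masses $a_j(s)$, $j\ge j^*$, to zero. The part of $\sum_ja_j(s)/n_j$ removed is at most $2/n_{j^*}$, which is at most $4\varepsilon^{-3}$ times the part retained. Thus (iii) is preserved and (iv) holds. ∎

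The next lemma is the main step. We impose parity checks on random intervals of many lengths. Together the checks remove nearly all the entropy, but a short gap in the observations usually conceals every check that crosses it.

LEMMA 3.3. *Let $S(h,\varphi)=\infty$, $w\ge1$, and $\varepsilon=2^{-a}$ with $a\ge3$ an integer. There is a binary finite coding which is $w$-uniform, is ARLT$(h,\varphi)$, and has entropy at most $7\varepsilon$.*

PROOF. By Lemma 3.1 we may apply Lemma 3.2 to

$$\varphi_1(x)=\varphi(12x/\varepsilon)/(18\kappa^{a+1}).$$

Put $L_j=2n_j/\varepsilon^2$. Choose $j_0$ so large that $n_{j_0}\ge2w/\varepsilon$ and

$$(L_j+1)^{2r}\le2^{\sqrt{n_j}}\qquad(j\ge j_0),\tag{3.1}$$

$$\sum_{j\ge j_0}\{H_2(\varepsilon/n_j)+(\varepsilon/n_j)\log_2(n_j+1)\}\le\varepsilon.\tag{3.2}$$

Then choose $j_1$ with

$$\sum_{j=j_0}^{j_1}\sum_s s\,a_j(s)/n_j>2/\varepsilon^3.\tag{3.3}$$

All levels $j$ below lie in $[j_0,j_1]$.

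*Step 1: cells.* Give the integers i.i.d. labels $\lambda_t\in\{0,j_0,\dots,j_1\}$ with $P(\lambda_t\ge j)=\varepsilon/n_j$. Call $t$ a $j$-point if $\lambda_t\ge j$. For each $j$, give each $j$-point an independent mark of level $j$ with law $a_j$. The labels and marks form the *environment*. It is an i.i.d. sequence, of entropy at most $\varepsilon$ by (3.2).

A *$j$-cell* is an interval $B=(u,v]$ such that $u,v$ are consecutive $j$-points and $n_j\le|B|\le L_j$. Its mark $s(B)$ is the level $j$ mark at $v$. Cells of different levels count as different even if they coincide as sets. Two distinct cells are either disjoint, or one has lower level and is contained in the other. In the latter case write $B'\prec B$.

Proceeding upward through the levels, declare $B$ *active* if $s(B)>0$, no cell $B'\prec B$ has the same mark, and

$$s(B)+\sum_{B'\prec B,\ B'\text{ active}}s(B')\le(1-\varepsilon)|B|.\tag{3.4}$$

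Two consequences will be used.

(A) The marks of the active cells contained in an interval $U$ add up to at most $(1-\varepsilon)|U|$. This follows by applying (3.4) to the maximal ones.

(B) In any nonempty family of active cells through one site, the marks add up to less than twice the largest. Indeed, they are distinct powers of two.

*Step 2: checks.* Again proceeding upward, give each active $B$ a list of $s=s(B)$ vectors in $\mathbb F_2^B$, called its checks. They are extended by zero outside $B$. Let $D_B$ be the span of the checks of the active cells $B'\prec B$. We require:

(C) If $U\subset B$, $B\setminus U$ is simple, and $|U|-\dim(D_B|_U)\ge2s$, then no nontrivial combination of the checks of $B$ agrees on $U$ with an element of $D_B$.

For a uniform random list, a given $U$ violates (C) with probability at most $(2^s-1)2^{-2s}<2^{-s}$. There are at most $(L_j+1)^{2r}$ sets $U$, and $s\ge\sqrt{n_j}$. By (3.1), a list satisfying (C) exists.

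Take the lexicographically first such list, counting positions from the left end of $B$. Then the status and the checks of a cell $(u,v]$ depend only on the environment in $[u,v]$.

Given the environment, let $Y$ be uniformly distributed over the binary sequences orthogonal to all checks. It can be generated from fair bits by applying, on each maximal cell, a linear projection onto the solution space, chosen by a shift-invariant rule. Cell lengths are bounded, and the environment at a site has finitely many values, with dyadic probabilities. Hence $Y$ is a finite coding.

For finite $T\subset\mathbb Z$, let $D(T)$ be the space of finite combinations of checks which vanish outside $T$. Given the environment, $Y_T=(Y_t)_{t\in T}$ is uniform on the annihilator of $D(T)$ in $\mathbb F_2^T$.

*Step 3: long cells cannot be seen.* Let $T$ be simple. Suppose that $y=\sum_{B\in\mathcal B}y_B$ vanishes outside $T$, where $\mathcal B$ is a finite nonempty family of active cells and $y_B$ is a nontrivial combination of the checks of $B$.

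Let $B$ be maximal in $\mathcal B$, of level $j$. On $B$, the vector $y$ is $y_B$ plus an element of $D_B$. By (C),

$$|U|-\dim(D_B|_U)<2s(B)\quad\text{if }U\subset B\setminus T\text{ and }B\setminus U\text{ is simple}.\tag{3.5}$$

For $U=B\setminus T$, the left side is at least $\varepsilon|B|+s(B)-|B\cap T|$, by (3.4). Therefore

$$|B\cap T|>\varepsilon|B|-s(B)\ge\varepsilon n_j/2.\tag{3.6}$$

Taking $T$ empty shows that all the checks are linearly independent. If $|T|\le w$, then (3.6) is impossible, so $D(T)=\{0\}$. Thus $Y$ is $w$-uniform.

*Step 4: the bound (1.2).* Let $I=[1,k]$, $J=[k+l+1,k+l+m]$ and $T=I\cup J$. Call a $j$-cell *short* if $n_j<2(k+m)/\varepsilon$. By (3.6), every cell in a family $\mathcal B$ as in Step 3 is short.

Put $t_0=k+\lceil l/2\rceil$. Let $\mathcal E$ be the event that some short cell containing one of $k+1$, $t_0$, $k+l$ has mark at least $\varepsilon l/12$. Each site lies in at most one cell of each level. Lemma 3.2(ii) and $h(n_{j+1})\ge2h(n_j)$ give

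$$P(\mathcal E)\le6h(2(k+m)/\varepsilon)\,\varphi_1(\lceil\varepsilon l/12\rceil)\le h(k+m)\varphi(l)/3.\tag{3.7}$$

We claim that outside $\mathcal E$ no cell of $\mathcal B$ contains $t_0$. Otherwise some maximal $B\in\mathcal B$ does. By (3.6), $B$ meets $T$. It therefore contains one of the intervals $[k+1,t_0]$ and $[t_0,k+l]$. Call this interval $U$, and note that $|U|\ge l/2$.

An active cell $B'\prec B$ which meets $U$ either lies in $U$ or contains an endpoint of $U$. All such cells are short. By (A) and (B),

$$|U|-\dim(D_B|_U)\ge\varepsilon|U|-4\cdot\frac{\varepsilon l}{12}\ge\frac{\varepsilon l}6>2s(B).$$

This contradicts (3.5) and proves the claim.

Let $D_-$ consist of the combinations of checks of cells to the left of $t_0$ which vanish outside $I$. Define $D_+$ in the same way on the right, with $J$. Outside $\mathcal E$, the claim gives $D(T)=D_-\oplus D_+$.

The spaces $D_-$ and $D_+$ depend on the environment at sites $<t_0$ and $\ge t_0$, respectively, so they are independent. Sampling uniformly from their annihilators thus produces a product law within distance $P(\mathcal E)$ of the law of $(Y_I,Y_J)$. Hence $\beta(k,l,m)\le3P(\mathcal E)$, and (3.7) gives (1.2).

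*Step 5: entropy.* By the ergodic theorem, the asymptotic number of checks per site is

$$\rho=E\sum_{B\ni0,\ B\text{ active}}s(B)/|B|,$$

and $\rho\le1$ by (A). The checks are linearly independent, so $Y$ has entropy at most $\varepsilon+1-\rho$. It remains to show that $\rho\ge1-6\varepsilon$.

Consider the interval $(u,v]$ between consecutive $j$-points which contains $0$. Its length is less than $n_j$ with probability at most $\varepsilon$. Its mean length is less than $2n_j/\varepsilon$, so its length exceeds $L_j$ with probability at most $\varepsilon$. Thus $0$ lies in a $j$-cell with probability at least $1-2\varepsilon$.

Call a cell $B$ *full* if the marks of the active cells $B'\prec B$ add up to more than $(1-2\varepsilon)|B|$. Suppose that, for every $j$, the origin lies in a $j$-cell which is not full with probability at least $2\varepsilon$.

Fix $s>0$ with $a_j(s)>0$. A $j$-cell contains at most $L_j/n_i$ cells of level $i<j$. Given the labels, the probability that some lower cell in it has mark $s$ is therefore at most

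$$L_j\sum_{i<j}a_i(s)/n_i\le\varepsilon,$$

by Lemma 3.2(iv). The cell's own mark is independent of the labels and the lower marks. If the cell is not full, (3.4) holds for every possible value of that mark.

So, with probability at least $\varepsilon a_j(s)$, the origin lies in an active $j$-cell with mark $s$. By (3.3),

$$\rho\ge\sum_j\sum_s\varepsilon a_j(s)s/L_j>1,$$

a contradiction.

Hence for some $j$ the origin lies in a full $j$-cell with probability at least $1-4\varepsilon$. Counting the checks inside these cells gives $\rho\ge(1-4\varepsilon)(1-2\varepsilon)\ge1-6\varepsilon$. ∎

We remove the remaining entropy, including that of the environment, by applying Lemma 3.3 to the random source itself.

LEMMA 3.4. *If $S(h,\varphi)=\infty$, then for every $w$ there is a stationary binary process which is $w$-uniform, is ARLT$(h,\varphi)$, and has entropy zero.*

PROOF. We construct binary finite codings $Y^i$ which satisfy (1.2) and have entropy at most $2^{-i}$. Let $Y^0$ consist of fair bits and put $w_0=w$.

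Suppose that $Y^{i-1}=F(\omega)$ has radius $R\ge1$ and source alphabet $\{0,1\}^b$. Choose $w_i>\max(w_{i-1},4R)$ with

$$h(w_i)\varphi(4R)\ge1,\qquad H(Y^{i-1}_1,\dots,Y^{i-1}_{w_i})\le2^{2-i}w_i.\tag{3.8}$$

Lemmas 3.1 and 3.3 provide a binary finite coding which is $(w_i+2rR)$-uniform, is ARLT$(h,\varphi(2\,\cdot)/(\kappa b))$, and has entropy at most $2^{-i}/b$. Let $Z$ consist of $b$ independent copies of it, and put $Y^i=F(Z)$.

Then $Y^i$ is a finite coding of entropy at most $2^{-i}$. On simple sets of at most $w_i$ points it has the same law as $Y^{i-1}$.

In particular, $Y^i$ satisfies (1.2) when $k+m\le w_i$. If $k+m>w_i$ and $l\le4R$, then (1.2) follows from (3.8). In the remaining case, since $\beta$ is subadditive over independent components,

$$\begin{aligned}\beta_{Y^i}(k,l,m)&\le\beta_Z(k+2R,l-2R,m+2R)\\&\le\kappa^{-1}h(k+m+4R)\varphi(2l-4R)\le h(k+m)\varphi(l).\end{aligned}$$

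Each finite-dimensional law of $Y^i$ is eventually constant in $i$. The limit process is stationary and $w$-uniform, and it satisfies (1.2). It agrees in law with $Y^{i-1}$ on $[1,w_i]$. By (3.8) its entropy is at most $2^{2-i}$ for every $i$. ∎

THEOREM 3.1. *Suppose $S=\infty$. For all integers $w\ge r\ge2$ there is a process in $\mathscr A$, with uniform marginal on $[0,1]^d$, such that:*

(i) *any $r$ observations are independent, any $w$ consecutive observations are independent, and each joint density is bounded;*

(ii) *the entropy is zero;*

(iii) *$\Delta(p,n)\to1$ as $n\to\infty$, for every $p$.*

PROOF. By Lemmas 3.1 and 3.4 there are independent binary processes $Y^{(a)}$, $a\ge1$, of zero entropy, such that $Y^{(a)}$ is $(w+a)$-uniform and ARLT$(h,2^{-a}\varphi)$. Use $Y_t^{(1)},Y_t^{(2)},\dots$ as the binary digits of the $d$ coordinates of $X_t$.

Subadditivity gives (1.2), and the independence assertions are immediate. Among the digits of $X_1,\dots,X_n$, all but finitely many are fair bits independent of one another and of the rest. Hence the joint density exists and is bounded. A countable product of systems of zero entropy has zero entropy, which proves (ii).

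For (iii), fix $\gamma\in(0,1)$ and an integer $q$ with $(p/q)^\gamma\le1/8$. Divide the cube into $q$ sets of equal volume. Let $V$ and $V^*$ be the words of length $n$ obtained by quantizing any coupling of $\mu_n$ and $\pi_p^n$.

A block of $V^*$ agrees somewhere with a fixed word with probability at most $p/q$. Thus $V^*$ agrees with that word in at least $\gamma n$ places with probability at most

$$2^{\lceil n/p\rceil}(p/q)^{\gamma n/p}\le2\cdot4^{-n/p}.$$

At most $2^{n/p}$ words $v$ have $P(V=v)\ge2^{-n/p}$. By Markov's inequality, $V$ is one of them except with probability at most $pH(V)/n$, which tends to zero by (ii). The probability of at least $\gamma n$ agreements therefore tends to zero, uniformly over couplings. Since $\gamma$ is arbitrary, (iii) follows. ∎

The same series decides whether a predictive distribution can be estimated uniformly over $\mathscr A$. Let $Y_t$ indicate that the first coordinate of $X_t$ is at least $1/2$. Put

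$$\tau_n=P(Y_{n+1}=1\mid Y_t,\ t\le n),\qquad \mathcal R_n=\inf_{\hat\tau}\sup_{\mathscr A}E|\hat\tau(X_1,\dots,X_n)-\tau_n|.$$

COROLLARY 3.1. *If $S<\infty$, then $\mathcal R_n\to0$. If $S=\infty$, then $\mathcal R_n\ge1/4$ for every $n$.*

PROOF. Let $S<\infty$, and let $\eta$ be the entropy of $Y$. Take $p$ with $\sup_{\mathscr A}\Delta(p)<1/2$. Fano's inequality, applied to the coupling with independent blocks, gives

$$H(Y_p\mid Y_1,\dots,Y_{p-1})-\eta\le p^{-1}H(Y_1,\dots,Y_p)-\eta\le H_2(\Delta(p)).$$

By Pinsker's inequality, conditioning on only the last $p-1$ values changes $\tau_n$ by at most $H_2(\Delta(p))^{1/2}$ in mean. This tends to zero uniformly over $\mathscr A$.

For fixed $p$, (1.2) shows that the empirical frequencies of words of length at most $p$ converge in mean square, uniformly over $\mathscr A$. Their ratios estimate the conditional probabilities uniformly well after all words of probability at least $\gamma$. The other words have total probability at most $2^p\gamma$. Let $n\to\infty$, then $\gamma\to0$, then $p\to\infty$.

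If $S=\infty$, compare the i.i.d. uniform process with that of Theorem 3.1 for $w\ge n$. The samples have the same law. In the first case $\tau_n=1/2$, and in the second $\tau_n\in\{0,1\}$ a.s. The two risks of any estimator therefore add up to at least $1/2$. ∎

## 4. Failure of strong mixing

The Bernoulli property in Theorem 2.1 cannot be replaced by strong mixing, whatever the positive rate $\varphi$.

THEOREM 4.1. *Suppose $\varphi(l)>0$ for all $l$, and let $r\ge2$. There is a process in $\mathscr A$, with uniform marginal on $[0,1]^d$, such that any $r$ observations are independent and $X_t$ is a.s. a function of $(X_s)_{s<t}$. In particular, its strong mixing coefficients equal $1/4$ at every lag.*

PROOF. Choose integers $r<N_0<N_1<\cdots$ with $h(N_l)\varphi(l)\ge1$ for $l\ge1$. Let $\mathcal V$ be the rooted tree in which a vertex $v$ of depth $|v|$ has children $v1,\dots,vN_{|v|}$. Give $\xi$ the Haar distribution on the compact group of solutions of

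$$\xi(v,t)=\sum_{j=1}^{N_{|v|}}\xi(vj,t-j)\pmod2,\qquad v\in\mathcal V,\ t\in\mathbb Z.\tag{4.1}$$

This distribution is stationary in $t$. Use $\xi(v,t)$, $v\in\mathcal V$, as the binary digits of the coordinates of $X_t$.

Regard $(v,t)$ as a node with time $t$, depth $|v|$ and children $(vj,t-j)$. These nodes form a forest. For a finite set $A$ of nodes, let $\partial A$ consist of the nodes $x$ such that exactly one of $x$ and its parent belongs to $A$; a missing parent counts as outside $A$.

The set $\partial A$ is the support of the sum of the equations (4.1) indexed by $A$. Consequently, for a finite set $F$ of nodes,

$$E(-1)^{\sum_{x\in F}\xi(x)}=\begin{cases}1&\text{if }F=\partial A\text{ for some finite }A,\\0&\text{otherwise.}\end{cases}\tag{4.2}$$

Also, $\partial A$ is the disjoint union of the boundaries of the connected components of $A$.

If $A$ is nonempty, all children of a deepest node of $A$ lie in $\partial A$. They occupy more than $r$ different times. By (4.2), any $r$ observations are i.i.d. uniform. In particular, the digits are a.s. determined by $X_t$, and (4.1) expresses $X_t$ as a function of its past. By iteration the whole process is a function of $(X_s)_{s\le0}$, which gives the assertion about strong mixing.

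If $(v,t)\in A$, then

$$\partial A\text{ has a node of time}\ \ge t\text{ and a node of time}\ \le t-N_{|v|}.\tag{4.3}$$

The first is the top of the component of $(v,t)$. The second is found by following last children until $A$ is left.

So if the times of $\partial A$ lie in $[1,n]$, every node of $A$ has $N_{|v|}<n$. By (4.2), all but finitely many digits of $X_1,\dots,X_n$ are fair bits independent of one another and of the rest. Thus joint densities exist.

It remains to show that $\beta(k,l,m)=0$ when $k<N_l$, since otherwise the right side of (1.2) is at least one. Let $A$ be connected, with the times of $\partial A$ in $[1,k]\cup(k+l,\infty)$. By (4.2), it suffices to show that these times lie on one side of the gap.

Suppose they do not. Then some node of $A$ with time greater than $k+l$ has a child with time at most $k+l$. The times of its children are consecutive, so it has a child with time exactly $k+l$.

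This child is not in $\partial A$, and hence is in $A$. Passing repeatedly to first children, we find in the same way nodes of $A$ with times $k+l,\dots,k+1$. The last has depth at least $l$. By (4.3), $\partial A$ has a node of time at most $k+1-N_l\le0$, a contradiction. ∎

*Remark* 4.1. Applying the normal quantile function to each coordinate gives the examples of Theorems 3.1 and 4.1 a standard normal marginal. With $h(n)=n^\theta$, $\theta>0$, and $\varphi(l)=e^{-l}$, the process of Theorem 4.1 then meets all the assumptions which Tran (1990) places on the process.

Its conditional law given the past is a point mass at every lag. It therefore violates the conditional density assumption of Györfi and Masry (1990). It is neither strongly mixing nor a causal function of i.i.d. innovations, the settings of Amiri (2012) and Huang *et al.* (2014). Tran's theorems thus cover processes outside all three frameworks.

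## REFERENCES

Amiri, A. (2012). Asymptotic normality of recursive estimators under strong mixing conditions, arXiv:1211.5767.

Berbee, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory*, Mathematical Centre Tracts 112, Amsterdam.

Bradley, R. C. (1986). A bilaterally deterministic ρ-mixing stationary random sequence, *Trans. Amer. Math. Soc.*, **294**, 233–241.

Burton, R. M., Denker, M. and Smorodinsky, M. (1996). Finite state bilaterally deterministic strongly mixing processes, *Israel J. Math.*, **95**, 115–133.

de Bruijn, N. G. and Erdős, P. (1952). Some linear and some quadratic recursion formulas II, *Indag. Math.*, **14**, 152–163.

Flaminio, L. (1993). Mixing $k$-fold independent processes of zero entropy, *Proc. Amer. Math. Soc.*, **118**, 1263–1269.

Friedman, N. A. and Ornstein, D. S. (1970). On isomorphism of weak Bernoulli transformations, *Adv. Math.*, **5**, 365–394.

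Gangloff, S. and Hellouin de Menibus, B. (2019). Effect of quantified irreducibility on the computability of subshift entropy, *Discrete Contin. Dyn. Syst.*, **39**, 1975–2000.

Goldstein, S. (1979). Maximal coupling, *Z. Wahrsch. Verw. Gebiete*, **46**, 193–204.

Györfi, L. and Masry, E. (1990). The $L_1$ and $L_2$ strong consistency of recursive kernel density estimation from dependent samples, *IEEE Trans. Inform. Theory*, **36**, 531–539.

Huang, Y., Chen, X. and Wu, W. B. (2014). Recursive nonparametric estimation for time series, *IEEE Trans. Inform. Theory*, **60**, 1301–1312.

Kalikow, S. A. (1982). $T,T^{-1}$ transformation is not loosely Bernoulli, *Ann. of Math.*, **115**, 393–409.

Merlevède, F., Peligrad, M. and Rio, E. (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences, *Probab. Theory Related Fields*, **151**, 435–474.

Nisan, N. (1992). Pseudorandom generators for space-bounded computation, *Combinatorica*, **12**, 449–461.

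Ornstein, D. S. (1974). *Ergodic Theory, Randomness, and Dynamical Systems*, Yale Univ. Press, New Haven.

Ornstein, D. S. and Weiss, B. (1975). Every transformation is bilaterally deterministic, *Israel J. Math.*, **21**, 154–158.

Shields, P. C. (1979). Almost block independence, *Z. Wahrsch. Verw. Gebiete*, **49**, 119–123.

Shields, P. C. (1996). *The Ergodic Theory of Discrete Sample Paths*, Amer. Math. Soc., Providence.

Tran, L. T. (1990). Recursive kernel density estimators under a weak dependence condition, *Ann. Inst. Statist. Math.*, **42**, 305–329.

Yoshihara, K. (1984). Density estimation for samples satisfying a certain absolute regularity condition, *J. Statist. Plann. Inference*, **9**, 19–32.
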